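# Deterministic Source Selection for Network Topology Inference from Noiseless Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the sources of information cascades in order to infer an unknown connected, unweighted graph on $n$ vertices, when each cascade reports the exact distances from its source. Suppose that some unknown set of $k$ sources determines the graph. For every $k\ge2$, we give a deterministic adaptive algorithm that recovers the graph from $O(n^{1-1/k}\log n)$ sources without knowing $k$. For every $k\ge20$, we prove that any deterministic algorithm needs $n^{1-1/(k-18)}/\log^{O(1)}n$ sources in the worst case. This holds even if the maximum degree is at most $k$ and each cascade also reveals all shortest paths from its source. The same bounds hold for selecting sources that form a separating vertex set. It follows that the deterministic competitive ratio of online network discovery is $n/\log^{\Theta(1)}n$, with both distance queries and layered queries. The previous lower bounds were $\Omega(\sqrt n)$ and $3$, respectively.

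**Index Terms.** Network topology inference, information cascades, separating vertex set, metric dimension, network discovery.

## I. Introduction

The links of a network are often harder to observe than the times at which information reaches its vertices. Much work therefore infers the topology from cascades, usually under a prescribed law for the propagation times [2], [3].

Ji, Tang, Tay and Chong [1] use only moment information. Their theory for trees treats a cascade as a list of distances from its source, and asks which source sets allow perfect reconstruction. Its central notion is the *separating vertex set*, known in graph theory as a resolving set [4]–[6]. They point out that such a set is not available in advance, since it depends on the unknown graph. This paper asks what it costs to find one, and to recover a general graph, when sources are chosen one at a time.

This is the online *network discovery* problem of Beerliova et al. [7] and Erlebach et al. [8]. The competitive ratio compares the number of sources used with the least number that would suffice in hindsight.

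When a source reveals distances, [7], [8] give a randomized algorithm with ratio $O(\sqrt{n\log n})$ and a deterministic lower bound of $\Omega(\sqrt n)$. When it also reveals all its shortest paths, the deterministic lower bound is $3$ [7], and Sen and Muralidhara [9] give a randomized Monte Carlo algorithm with ratio $O(\log^2n)$. We know of no earlier deterministic ratio better than the trivial $O(n)$ in either model. A related literature charges for each pairwise distance separately [10], [11].

Our main contributions are the following.

1. We give a deterministic algorithm that uses $O(n^{1-1/k}\log n)$ sources whenever $k\ge2$ sources suffice (Theorem 1).
2. We show that this is optimal for deterministic algorithms when $k\ge20$, up to logarithmic factors and the replacement of $k$ by $k-18$ (Theorem 2).
3. We deduce that the deterministic competitive ratio lies between $n/\log^{O(1)}n$ and $O(n\log\log n/\log n)$ in both models (Corollary 1).

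All results concern exact distances. We make no claim about random propagation times.

Section II describes the model and Section III introduces witnesses. Section IV presents the algorithm. Section V studies a switching game, which Section VI turns into the lower bound. Section VII concludes, and the longer proofs are in the appendices.

## II. Graph model

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices, of which only $V$ is known. Write $d_s(v)=d(s,v)$ for the distance from $s$ to $v$.

A *distance query* at a source $s$ returns $d_s(\cdot)$. This is the cascade from $s$ when every edge has unit delay. A *layered query* also returns every edge $uv$ with $d_s(u)\ne d_s(v)$. An algorithm may choose each source using all earlier answers.

**Definition 1.** A source $s$ *separates* $u$ and $v$ if $d_s(u)\ne d_s(v)$. A set $Q\subseteq V$ *separates* $G$ if every pair of distinct vertices is separated by a member of $Q$. It *determines* $G$ if no other connected graph on $V$ has the same functions $d_s$, $s\in Q$. The least sizes of such sets are $\beta(G)$ and $\kappa(G)$, respectively.

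The number $\beta(G)$ is the metric dimension. Layered queries at $Q$ identify $G$ exactly when $Q$ separates $G$ [7]. The *competitive ratio* of an algorithm is the maximum, over graphs with at most $n$ vertices, of its number of queries divided by the optimum. The optimum is $\kappa(G)$ for distance queries and $\beta(G)$ for layered queries.

**Definition 2** ([1]). The graph $G_Q$ *reconstructed from* $Q$ joins distinct vertices $u,v$ whenever $|d_s(u)-d_s(v)|\le1$ for all $s\in Q$.

The graph $G_Q$ has the same distances from $Q$ as $G$, and it contains every graph with those distances.

## III. Separating vertex sets and witnesses

A *parent* of $v$ for the source $s$ is a neighbor of $v$ that is closer to $s$.

**Definition 3.** Let $d_s(u)\le d_s(v)$. The source $s$ *witnesses* $\{u,v\}$ if $d_s(v)\ge d_s(u)+2$, or if $u$ is the only parent of $v$ for $s$.

Every vertex witnesses all pairs that contain it. Parts (a) and (b) below are essentially from [7], [8], and (d) is the counting argument of [6].

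**Lemma 1.**

(a) A nonempty set $Q$ determines $G$ if and only if every pair has a witness in $Q$. In particular, $\beta(G)\le\kappa(G)$.

(b) If $d_s(u)=d_s(v)$, adding or deleting the edge $uv$ does not change the answer to either kind of query at $s$.

(c) Suppose that $s$ separates (respectively, witnesses) $\{u,v\}$, with $d_s(u)<d_s(v)$. Then so does every vertex on a shortest path from $s$ to $u$.

(d) If $\beta(G)\le k$, every ball of radius $r$ has at most $(2r+1)^k$ vertices.

*Proof.* See Appendix A. ∎

**Example 1.** Two adjacent vertices of a $4$-cycle form a separating set $Q$ with $G_Q=G$. They do not determine the cycle, because neither witnesses the opposite edge.

## IV. Iterative source selection algorithm

The algorithm uses only distance queries, and it has two modes.

- In *separation mode*, a pair is *open* if the current source set $Q$ does not separate it.
- In *determination mode*, a pair is *open* if it is an edge of $G_Q$ whose deletion changes no distance from $Q$.

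In both modes, open pairs are edges of $G_Q-Q$. A component of $G_Q-Q$ is *active* if it contains an open pair. These notions can be computed from the answers. Let $\mathrm{OPT}$ denote $\beta(G)$ in the first mode and $\kappa(G)$ in the second.

**Lemma 2.** Let $Q\neq\emptyset$. There are at most $\mathrm{OPT}$ active components. If there are none, then $Q$ separates $G$ (respectively, $Q$ determines $G$ and $G=G_Q$). When $Q$ grows, every new active component is contained in an old one.

*Proof.* See Appendix A. ∎

It therefore suffices to cut the active components into ever smaller pieces. We use the partition scheme of Calinescu, Karloff and Rabani [12].

**Algorithm 1 (Iterative source selection).**

1. Query any vertex.
2. For $r=2^{\lceil\log_2n\rceil},\dots,4,2,1$, let $A$ be the union of the active components and perform the following steps.
   - **Covering step.** While some $v\in A$ has $d(v,Q)>r$, query $v$.
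   - **Cutting step.** Given an ordering of $Q$ and a radius $r'\in\{r+1,\dots,2r\}$, assign each $v\in A$ to the first source within distance $r'$. Call $v$ *borderline* if its distance to that source equals $r'$. Choose the ordering and radius so that at most $(1+\ln n)|A|/r$ vertices are borderline, and query them all.
3. Query all vertices of the remaining active components.

**Theorem 1.** Let $k\ge2$ and $\mathrm{OPT}\le k$. Algorithm 1 can be run deterministically in polynomial time, without knowing $k$. It makes $O(n^{1-1/k}\log n)$ queries, with an absolute implied constant. Its sources separate $G$ in separation mode. In determination mode they determine $G$, and $G=G_Q$.

*Proof.* See Appendix A. ∎

## V. A switching game

For the lower bound, an adversary must keep many sources potentially useful while making every queried source nearly useless. We first do this in a directed network.

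Let $H$ be a large even integer and $N=2^H$. Fix a symmetric stochastic $N\times N$ matrix $\Pi$ with $H^{O(1)}$ nonzero entries per row, all of whose eigenvalues except the first have absolute value at most $1/(16H)$. One can take an $O(\log H)$-th power of the walk matrix of the Margulis–Gabber–Galil graph. That graph is $8$-regular, exists on any square number of vertices, and has nontrivial eigenvalues at most $5\sqrt2$ in absolute value [16, Sec. 8].

The network has $N$ *columns* and levels $0,\dots,h$, where $h=2H(H+1)$. Level $2Hj$ is called *stage* $j$. Each column has one node at every stage. At every other level it has $2H$ ordinary nodes and two reserved nodes. Thus a column has at most
$$F=(2H+2)(h+1)$$
nodes. Its nodes at levels $0$ and $h$ are its *bottom* and *top*. Whenever $\Pi(i,j)>0$, there is an arc from every node of column $i$ to every node of column $j$ at the next level.

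Each arc is *on* or *off*, and some columns are *retired*. Initially all arcs are off and no column is retired. Reachability always refers to directed paths of arcs that are on, including paths of length zero. A node is *tainted* if it is reachable from a node of a retired column.

**Definition 4.** An arc $x\to y$ that is off is *safe* if:

- $x$ is untainted;
- the top of the column of $x$ is untainted;
- $y$ reaches no node of a retired column.

In each round, an *opponent* names a column. The *builder* switches on arcs one at a time, each safe at that moment. The builder then retires some columns, so that the named column is retired.

A *completion* of the final state is a further sequence of safe switchings after which some bottom reaches every top.

**Proposition 1.** Let $H$ be sufficiently large. Against any deterministic opponent who plays at most $N/(32F)$ rounds, the builder can reach a state with two completions, each of which switches on an arc that the other leaves off.

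*Proof.* See Appendix B. ∎

The strategy combines path copying from persistent data structures [13], random-walk routing in expanders [14], and the removal of vertices that have many faulty neighbors [15].

## VI. The lower bound for general graphs

We encode the game first in a weighted graph $X$, and then in an unweighted graph $G$.

### A. The weighted graph

Put $P=6h$ and $\lambda=5P$. Take five copies of the network, indexed by $\mathbb Z_5$, all in the same state. In each copy, replace every arc $x\to y$ by a *chain*
$$x-a^1\quad b^1-x'-a^2\quad b^2-x''-a^3\quad b^3-y .$$
The six displayed edges are *legs*, and $x',x''$ are *joints*. Each pair $\{a^i,b^i\}$ is a *switch*, and its two vertices are *ports*. Every switch also has a new vertex, its *cap*.

A node at level $j$ has position $6j$. The switches and joints of a chain leaving it have positions $6j+1,\dots,6j+5$, in order. Ports and caps have the position of their switch. The *type* of a vertex is the pair $(r,p)$ of its copy and position. Define a symmetric function on types by
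$$
\rho\big((r,p),(r',p')\big)=
\begin{cases}
|p-p'|,& r'=r,\\
2P+1-p,& r'-r\in\{1,2\}.
\end{cases}
$$
This is a metric. Indeed, distances between different copies lie in $[P+1,2P+1]$, and changing a position by one changes any distance by at most one.

Add one *hub* of each type. The edges of $X$ are as follows.

| Edge | Ends | Weight |
|---|---|---|
| leg | as in the chain | $\lambda+1$ |
| rung | the ports of a switch, only when its arc is on | $0$ |
| arm | a cap and each of its ports | $P$ |
| spoke | a hub and each cap of its type | $P$ |
| spoke | a hub and each node or joint of its type | $2P$ |
| hub edge | the hubs of types $\tau\ne\tau'$ | $\lambda\rho(\tau,\tau')$ |
| monitor | the top of column $i$ in copy $r$, and each $a$-port in copies $r+1,r+2$ whose arc leaves column $i$ | $\lambda(P+1)+1$ |

Subdivide each leg and monitor by a *guard* at distance $P+1$ from its port. Finally, fix an integer $D$ with $3\le D\le H$ and add $D+12$ *apexes*. Join each apex to every node, joint, hub, cap and guard by an edge of weight $W=100P^2$.

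Informally, a source that reaches a switch through its cap cannot see the rung. The other routes into a switch are short enough only if they follow arcs that are on.

### B. The unweighted graph

For a sufficiently large absolute constant $c$, set
$$L_0=\lceil4N^{1/(D-2)}H^c\rceil,\qquad L=10L_0,\qquad \ell=10L,\qquad U=\ell H^5 .$$

**The base graph.** Omit the apexes and make the following replacements.

- Replace each node, joint and hub by a balanced binary tree with one leaf for each incident edge. Subdivide the tree edges into paths of length $\ell$.
- Replace each edge of weight $w>0$ by a path of length $wU$. Each rung becomes a single edge.
- At a switch $\{a,b\}$, label the vertices along the arm and leg through $a$ as $a_t$, so that $a_0=a$ and $a_{-PU}$ is the cap. Define $b_t$ likewise. Attach the two monitors at $a_{-2}$ and $a_2$, one at each, instead of at $a$.

Let $d_0$ be the distance in this base graph. The set $J$ of *junctions* consists of the caps, the guards, and the vertices of the binary trees before subdivision. Junctions have degree two or three and are at least $\ell$ apart.

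**Cells and colors.** For $x\in J$, define
$$
S(x)=\{v:d_0(x,v)\le d_0(J,v)+L\},\qquad
S'(x)=\{v:d_0(x,v)\le d_0(J,v)+2L\}.
$$
If $x$ is not a cap, $S'(x)$ induces at most three paths leaving $x$, which we call *rays*. If $x$ is a cap, $S'(x)$ induces a tree, together with the rung when it is present. This tree consists of the arms and initial pieces of the spoke, the two legs and the two monitors. The last four pieces have length less than $U$, because the guards are only about $U$ farther from the ports than the cap is.

These sets, and the distances from $x$ within them, do not depend on the state. Every base vertex lies in at most two of the sets $S'(x)$. The sets of distinct caps are disjoint, and each remaining set meets at most three others. Coloring the caps first and continuing greedily, we color $J$ with four colors so that junctions of the same color have disjoint sets $S'$.

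**Landmarks.** Each junction $x$ has three *entry points*. The first is $x$. The other two are at distance two from $x$, on different rays. For a cap, both are instead the vertex at distance two along the spoke.

Each apex becomes a *landmark* $z$, with an entry point $e_z(x)$ and an *offset* $f_z(x)$ for every $x\in J$.

- There are $D$ *coordinate landmarks* $z_1,\dots,z_D$. They have $e_{z_i}(x)=x$ and offsets $f_i(x)\in\{10,20,\dots,L\}$.
- There are $12$ *local landmarks*, one for each color and each of the three entry points. The offset is $0$ at junctions of that color and $2L$ elsewhere.

The landmark $z$ is the root of a binary tree $T_z$ with at most $H^2$ levels, whose leaves are the vertices $e_z(x)$. Edges between its internal vertices become paths of length $\ell$. Its leaf edges become paths, called *antennas*, whose lengths put $e_z(x)$ at depth
$$R+f_z(x),\qquad\text{where } R=WU+\ell H^2 .$$

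This defines $G$, once the offsets $f_i$ and the tree shapes are chosen. Only the rungs depend on the state. The maximum degree is at most $D+7$. The network has $NH^{O(1)}$ arcs, so
$$|V(G)|\le NLH^{O(1)}\le N^{1+1/(D-2)}H^{O(1)},\tag{1}$$
where the implied constants are absolute.

**Proposition 2.** Let $H$ be sufficiently large. To each vertex $s$ of $G$ one can assign a set $C(s)$ of at most two columns, independently of the state, with the following property. If the columns in $C(s)$ are retired, then $s$ separates the ports of no switch of a safe arc.

*Proof.* See Appendix C. ∎

**Proposition 3.** Let $H$ be sufficiently large. The offsets and tree shapes can be chosen so that $\kappa(G)\le D+17$ in every state in which some bottom reaches every top.

*Proof.* See Appendix D. ∎

### C. The main theorem and its implications

**Theorem 2.** There are absolute constants $C$ and $n_0$ such that the following holds for all $k\ge20$ and $n\ge n_0$. For every deterministic algorithm using layered queries, there are distinct connected graphs $G_1,G_2$ on the same set of at most $n$ vertices such that:

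(a) both have maximum degree at most $k$, and $\beta(G_i)\le\kappa(G_i)\le k$;

(b) they give the same answers to the first $\lfloor n^{1-1/(k-18)}/\log^Cn\rfloor$ queries;

(c) the set $Q$ of those sources separates neither graph, and $G_Q$ equals neither graph.

*Proof.* Put $D=\min\{k-17,H\}$ and fix the choices of Proposition 3. If $D=H$, then $N^{1/(D-2)}=O(1)$. In either case, (1) bounds the number of vertices by $N^{1+1/(k-19)}H^{O(1)}$. Take the largest even $H$ for which this bound is at most $n$. Then
$$N\ge n^{1-1/(k-18)}/\log^{O(1)}n .$$

When the algorithm queries $s$, let the opponent name the columns of $C(s)$, and let the builder respond as in Proposition 1. Then answer the query in the current graph. We can do this for $\lfloor N/(64F)\rfloor$ queries, and $F=O(H^3)$.

By Proposition 2, every rung added later joins two vertices equidistant from all earlier sources. By Lemma 1(b), all earlier answers remain valid. This also applies to the two completions. Let $G_1,G_2$ be their graphs. Then (b) holds, and Proposition 3 gives (a).

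Each $G_i$ has a rung that the other lacks. The set $Q$ does not separate its ports, so it belongs to $G_Q$. This proves (c). ∎

The theorem applies to distance queries as well, since they reveal less. It also applies when the algorithm is promised that $\kappa(G)\le k$. For each $\varepsilon>0$, there are thus bounded-degree graphs determined by $O(1/\varepsilon)$ sources on which a given deterministic algorithm needs $n^{1-\varepsilon}$ sources.

**Corollary 1.** With either distance or layered queries, the best deterministic competitive ratio is at least $n/\log^{O(1)}n$ and at most $O(n\log\log n/\log n)$.

*Proof.* For the lower bound, take $k=\lceil\log_2n\rceil$ in Theorem 2.

For the upper bound, use Algorithm 1, which queries at most $n$ vertices. This suffices when $\mathrm{OPT}\ge\log n/(2\log\log n)$. Otherwise Theorem 1, with $k=\max\{2,\mathrm{OPT}\}$, gives $O(n/\log n)$ queries. ∎

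For layered queries, comparison with [9] shows that randomization improves the competitive ratio from nearly linear to polylogarithmic.

## VII. Conclusion

When $k$ noiseless cascades suffice in hindsight, the worst-case cost of deterministic source selection is $n^{1-1/k+O(1/k^2)}$, up to logarithmic factors. This holds both for separating a graph and for recovering it. The exact exponent for each fixed $k$ remains open, as does the exact power of the logarithm in the competitive ratio.

## Appendix A. Proofs of results in Sections III and IV

*Proof of Lemma 1.* Among nonnegative integer functions vanishing at $s$, the function $d_s$ is characterized by two properties. It changes by at most one along every edge, and every vertex other than $s$ has a neighbor with a smaller value. Toggling a pair that $s$ does not witness preserves both. This proves (b) and the "only if" part of (a).

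Conversely, suppose that every pair has a witness in $Q$, and let $G'$ have the same distances from $Q$. Each non-edge of $G$ has a distance gap of at least two, so $G'\subseteq G$. Each edge of $G$ is the only parent edge of some vertex for some source, so it belongs to $G'$. Finally, a witness separates its pair, so $\beta\le\kappa$.

For (c), let $w$ lie on a shortest path from $s$ to $u$. The triangle inequality gives
$$d_w(v)-d_w(u)\ge d_s(v)-d_s(u).$$
If $u$ is the only parent of $v$ for $s$, then $w$ lies on a shortest path from $s$ to $v$. Every parent of $v$ for $w$ is therefore a parent for $s$, and so equals $u$.

For (d), the vector of distances from a separating set is injective. On a ball of radius $r$, each coordinate takes at most $2r+1$ values. ∎

*Proof of Lemma 2.* Let $Q^*$ be an optimal set. In separation mode, an open pair is separated by some $s\in Q^*$. By Lemma 1(c), a shortest path from $s$ to the nearer end avoids $Q$. Since $G\subseteq G_Q$, the component of that pair contains $s$.

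The same argument works in determination mode, once we show that each active component contains a pair with no witness in $Q$. Suppose that an open pair $uv$ has a witness $s\in Q$. As $uv\in G_Q$, we may assume that $u$ is the only parent of $v$ for $s$ in $G$. Since $uv$ is open, $v$ has another parent $u'$ in $G_Q$. Then $u'v\in G_Q\setminus G$, so this pair has no witness in $Q$. In particular $u'\notin Q$, and $u'v$ lies in the same component.

Thus each active component meets $Q^*$, which proves the first claim.

The other claims are immediate in separation mode. In determination mode, an edge of $G_Q$ is open exactly when some graph consistent with the answers omits it. Hence no pair is open exactly when $G_Q$ is the only consistent graph. Moreover, both $G_Q$ and the set of open pairs shrink as $Q$ grows. ∎

*Proof of Theorem 1.* Correctness follows from Lemma 2, because no open pair survives the last step.

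Consider the iteration with radius $r$. The balls of radius $\lfloor r/2\rfloor$ around the sources chosen in the covering step are disjoint. They avoid the earlier sources, so they lie in $A$. Each has at least $r/2$ vertices. The covering step therefore makes at most $2|A|/r$ queries.

For the cutting step, choose the radius and the ordering uniformly at random. Fix $v\in A$ and list the sources $s_1,s_2,\dots$ by increasing distance from $v$. For $s_j$ to make $v$ borderline, we need $r'=d(s_j,v)$, and $s_j$ must precede $s_1,\dots,s_{j-1}$. This has probability at most $1/(rj)$. So a suitable choice exists. It can be found by trying each radius and fixing the ordering by conditional expectations.

Suppose that $u,v\in A$ are not borderline and are adjacent in $G_Q$. The source assigned to either is within distance $r'$ of both, so they are assigned to the same source. After the iteration, each active component thus lies in a ball of radius $2r-1$. By Lemmas 1(d) and 2, the active components have at most $k(4r)^k$ vertices in total.

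At the start of the iteration with radius $r$, we therefore have $|A|\le\min\{n,k(8r)^k\}$. Put $r_0=(n/k)^{1/k}/8$. Since $k\ge2$, summing geometric series on either side of $r_0$ gives
$$\sum_r\frac{\min\{n,k(8r)^k\}}{r}\le\frac{4n}{r_0}\le64\,n^{1-1/k}.$$
Each iteration costs at most $(3+\ln n)|A|/r$ queries. The last step costs at most
$$\min\{n,k4^k\}\le n^{1-1/k}(k4^k)^{1/k}\le8n^{1-1/k}.\qquad∎$$

## Appendix B. Proof of Proposition 1

We describe a randomized builder that succeeds with positive probability. Since the opponent is deterministic, we can then fix a successful outcome.

**Retired columns.** Let $\eta=1/(8H)$. The *closure* of a set $Z$ of columns is obtained by repeatedly adding a column $u\notin Z$ with $\Pi(u,Z)>\eta$. The result does not depend on the order of additions. After each round, the retired set will be the closure of the named columns.

The closure of $t\le N/(32F)$ columns has size at most $2t$. Otherwise, stop the process at a set $Z$ of size $2t$. By symmetry, $\mathbf 1_Z^{\top}\Pi\mathbf 1_Z>2t\eta$. But the eigenvalue bound gives
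$$\mathbf 1_Z^{\top}\Pi\mathbf 1_Z\le2t\Big(\frac{2t}{N}+\frac1{16H}\Big)\le2t\eta .$$
So at most $m=N/(16F)$ columns are ever retired.

**Routes.** Let $Z$ be the current retired set and let $u,v\notin Z$. A *route* joins the node of $u$ at one stage to the node of $v$ at the next. To lay it, sample a $2H$-step $\Pi$-walk from $u$, conditioned to avoid $Z$ and end at $v$. At each intermediate level, choose an unused ordinary node in the visited column. Then switch on the arcs in order. The builder fails if no such node is available.

Let $f(w)$ and $g(w)$ be the probabilities that $H$-step walks from $u$ and $v$ avoid $Z$ and end at $w$. Each function has sum at least $1-H\eta=7/8$. By the eigenvalue bound, all entries of $\Pi^i$ are at most $\theta=5/(4N)$ for $i\ge H$. From $(\theta-f)(\theta-g)\ge0$, the conditioning event has probability
$$\sum_wf(w)g(w)\ge\theta\Big(\frac74-\frac54\Big)=\frac5{8N}.\tag{2}$$
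Given the past, the probability that the route is in column $w$ after $i$ steps is therefore at most
$$\frac{8N}5\,\Pi^i(u,w)\,\Pi^{2H-i}(v,w)\le2\big(\Pi^i(u,w)+\Pi^{2H-i}(v,w)\big).\tag{3}$$

**The strategy.** Fix a complete binary tree of height $H$ whose leaves are the $N$ bottoms. A tree vertex of height $j$ may have a current *representative*, which is a node at stage $j$. Initially each leaf represents itself and no other vertex has a representative. A representative is *usable* if it is untainted and fewer than four routes have left it.

Define the procedure $\mathrm{Get}(w)$ as follows.

- If $w$ has a usable representative, return it.
- Otherwise, if $w$ is a leaf, *discard* it and return nothing.
- Otherwise, call $\mathrm{Get}$ on both children. Choose an unused node at the stage of $w$, in an unretired column. Lay a route to it from each returned node. Make it the representative of $w$ and return it.

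By induction, the returned node is untainted and is reachable from every undiscarded leaf below $w$.

In each round, compute the new closure $Z'$. For each column of $Z'\setminus Z$, call $\mathrm{Get}$ at the root and lay a route from the returned node to the top of that column. Only afterwards retire $Z'\setminus Z$. At the end of play, call $\mathrm{Get}$ at the root once more.

Every arc switched on has an untainted tail. Its head lies in an unretired column and has no outgoing arc that is on. The top of an unretired column has received arcs only since the last retirement, and only from untainted nodes, so it is untainted. Thus every switching is safe.

**Counting representatives.** Let $M_j$ be the number of representatives requested at height $j\ge1$, up to any given time.

A used node belongs to a route to a top, or is a representative of one tree vertex $w$, or belongs to a route into such a representative. In the first case it reaches no representative. In the other cases it reaches only representatives of $w$ and its ancestors. Retiring one column therefore taints at most $F$ current representatives at each height.

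A representative is replaced only if it is tainted or has sent four routes. Each receives at most two routes, and at most $m$ routes go to tops. Hence
$$M_H\le1+Fm+\frac m4,\qquad M_j\le2^{H-j}+Fm+\frac{M_{j+1}}2\quad(1\le j<H).$$
Downward induction gives
$$M_j\le\tfrac43\,2^{H-j}+2Fm\le\tfrac23N+\tfrac18N .$$
Thus $M_j+m<N$, so a node for a new representative is always available. At most $m+M_1/2<N$ leaves are discarded, so some leaf $q$ is never discarded.

**Counting routes.** Fix a column and a level that is not a stage, and let $Y$ count the sampled routes that visit them. Between two given stages, each column starts at most four routes and ends at most two. Since $\Pi$ is doubly stochastic, the conditional probabilities bounded in (3) always sum to at most $12$.

Write these probabilities as $p_1,p_2,\dots$. The running value of $2^Y/\prod_i(1+p_i)$ is a martingale, so $\mathbb E\,2^Y\le e^{12}$. The probability of running out of ordinary nodes anywhere is at most $Nh\,e^{12}2^{-2H}$. This is less than one for large $H$.

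**The completions.** Take the final root representative, the first reserved nodes of all unretired columns between the last two stages, and the unretired tops. Switch on all arcs among these nodes, level by level. They are safe for the same reasons as before.

By (2), the root representative now reaches every unretired top. The leaf $q$ reaches this representative and every retired top, so this is a completion. Using the second reserved nodes gives the other one. ∎

## Appendix C. Proof of Proposition 2

**Comparing $G$ with $X$.** A path in $G$ projects to $X$ when we collapse the binary trees, the parts of the landmark trees above the antennas, and the two-step pieces beside junctions and ports.

The diameter of $X$ is $O(P^2)$. Its rungs are disjoint, and its other edges have weight at least $P$. A shortest path in either graph thus crosses $O(P)=O(H^2)$ edges of $X$. Each crossing changes the length by $O(\ell H^2)$ relative to $U$ times its weight. The total error is $O(\ell H^4)<U/10$.

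Since the weights are integers, a shortest path of $G$ between collapsed pieces projects to a shortest walk of $X$.

**Excess.** Consider a walk in $X$ that avoids apexes and crosses legs and monitors whole. Its *excess* is its weight minus $\lambda$ times the $\rho$-distance between the types of its ends. Legs and monitors have excess $1$. Rungs and hub edges have excess $0$. The excess of an arm or spoke is its weight. By the triangle inequality, the excess of a walk is the sum of these terms plus a nonnegative integer multiple of $\lambda=5P$.

Two facts follow.

**(E1)** Travelling between a hub and a node, joint or port contributes at least $2P$ to the excess. Any port can be reached through hubs with excess $2P$ from a hub, and with excess at most $4P$ from a node, joint, port or cap.

**(E2)** A walk with no hub and excess less than $5P$ crosses no complete chain of an arc that is off. It has one of three forms:

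1. It stays in one copy and its positions are monotone.
2. Its positions rise monotonically to a top. It then crosses one monitor and uses no further leg or monitor.
3. It is the reverse of a walk of the second form.

Indeed, crossing such a chain uses six arms. Also, the $\rho$-lengths of the steps must sum to the $\rho$-distance between the ends. Two monitors have total $\rho$-length $2P+2$, which is too large. With at most one monitor, the definition of $\rho$ forces the stated forms.

**The sets $C(s)$.** Associate a node with its column. Associate a joint, port or cap with the two end columns of its arc. Associate a guard with the columns of its port, and a hub or apex with no column.

If $s$ projects to a vertex of $X$, let $C(s)$ be the columns of that vertex. If it projects into an edge, take the columns of both ends. In every case $|C(s)|\le2$.

Suppose that the columns of $C(s)$ are retired and that $s$ separates the ports of a switch of a safe arc $x\to y$. Neither end column of this arc is retired, so $s$ does not lie on the arms, legs or monitors of the switch.

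Take a shortest path from $s$ to the nearer port. It cannot arrive along the whole arm from the cap, since the other arm has the same length. So it arrives along a leg or monitor.

If its projection contains an apex, the part from that apex has weight at least $W+P+1$. The route through the cap has weight $W+P$, a contradiction. If it contains a hub but no apex, the part from that hub has excess at least $2P+1$, contradicting (E1).

Otherwise, let $v$ be the first node, joint, port or cap on the projection. Its columns belong to $C(s)$, so $v$ is not on the chain of $x\to y$. By (E1), the walk from $v$ has excess at most $4P$, and (E2) applies.

- If it rises within one copy, its first node lies in a retired column and reaches $x$.
- If it falls within one copy, then $y$ reaches its first node, which lies in a retired column.
- In the second form, the top it visits is tainted. This is the top of the column of $x$.
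- In the third form, the top it visits lies in a column of $v$, and $y$ reaches that top.

Each case contradicts safety. ∎

## Appendix D. Proof of Proposition 3

Let $q$ be a bottom that reaches every top. Our sources are the $D+12$ landmarks and, for each $r\in\mathbb Z_5$, one vertex $q_r$ of the tree replacing $q$ in copy $r$. By Lemma 1(a), it suffices to find a witness among them for every pair.

The base graph has diameter less than $WU$, so shortest paths between base vertices stay in the base. For a base vertex $v$ and a landmark $z$, it follows that
$$d(z,v)=R+\min_{x\in J}\big\{f_z(x)+d_0(e_z(x),v)\big\}.\tag{4}$$
Since $\ell-4>2L$, the unique shortest path from $z$ to any vertex of $T_z$ runs down $T_z$.

A vertex is *low* if it lies in the base, or on an antenna at height at most $3L$ above the entry point. The *anchors* of a base vertex $v$ are the one or two junctions $x$ with $v\in S(x)$. The anchor of a low antenna vertex is the junction of its antenna.

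**Step 1: low vertices with no common anchor.** Choose all offsets $f_i(x)$ independently and uniformly. Index low antenna vertices by their height.

By (4), for a low vertex $v$, the distance $d(z_i,v)$ equals $f_i(x)+c(i,x,v)$ for one of its anchors $x$. The constants $c(i,x,v)$ do not depend on the offsets $f_i$, the tree shapes or the state.

For low vertices $u,v$ with no common anchor, consider the following bad event: for every $i$, one of these expressions for $u$ is within $1$ of one of those for $v$. Its probability is at most $(4/L_0)^D$.

Each junction anchors at most $L_0H^{O(1)}$ vertices, and there are $NL_0H^{O(1)}$ low vertices. Each bad event thus shares variables with at most $\Delta=NL_0^2H^{O(1)}$ others, where the exponent does not depend on $c$.

The Lovász local lemma [17] states that events of probability at most $p$, each mutually independent of all but $\Delta$ of the others, can all be avoided if $ep(\Delta+1)\le1$. Here
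$$(4/L_0)^D\,NL_0^2\le16H^{-c},$$
so the lemma applies when $c$ is large. Fix offsets that avoid all bad events. In every state, a coordinate landmark now gives a distance gap of at least two for each such pair.

**Step 2: the landmark trees.** Fix a landmark $z$. For each $i$ with $z_i\ne z$, put $g_i(x)=f_i(x)+f_z(x)$. This is a multiple of $10$ in $[0,3L]$.

The vectors $g(x)$ are distinct. Indeed, consider the vertices at depth $R-1$ on the antennas of $z$ to two junctions $x\ne y$. They are low, so Step 1 separates them by some $z_i$. This landmark is not $z$, and the difference of their distances from it is $g_i(x)-g_i(y)$.

Build $T_z$ by repeatedly bisecting the range of a coordinate of $g$, omitting splits with an empty side. It has at most $D\lceil\log_2(3L_0+1)\rceil\le H^2$ levels for large $H$.

Let $u,v\in T_z$, and write $|u|$ for the depth of $u$. If one is an ancestor of the other, or their depths differ by at least two, then $z$ is a witness.

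Otherwise let $p=u\wedge v$ be their lowest common ancestor. Put $t=|u|-|p|$ and $t'=|v|-|p|$, so that $t,t'\ge1$ and $|t-t'|\le1$. Suppose that $p$ splits by coordinate $i$, with $u$ on the side of smaller values. A path from $z_i$ enters $T_z$ at a leaf, so for $w\in T_z$,
$$d(z_i,w)=\text{const}-|w|+\phi(w),\qquad
\phi(w)=\min_x\big\{g_i(x)+2\big(|w|-|w\wedge e_z(x)|\big)\big\}.$$

Let $g^*$ be the least value of $g_i$ at a leaf below $u$. Then $\phi(u)\le g^*$. In the minimum defining $\phi(v)$:

- A leaf below $u$ contributes at least $g^*+2t'$.
- A leaf on the side of $v$ contributes at least $g^*+10$.
- Any other leaf contributes at least $2\ell\ge g^*+10$. Indeed, either it is not below $p$, or there is a branching strictly between $p$ and $u$, which forces $t'\ge\ell$.

Hence
$$d(z_i,v)-d(z_i,u)\ge t-t'+\min\{10,2t'\}\ge2 .$$

Next, if $u\in T_z$ is not low and $v\notin T_z$, then $d(z,u)\le R-L$ and $d(z,v)\ge R$. Only pairs of low vertices with a common anchor $x$ remain.

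**Step 3: antennas and rays.** Suppose that $u$ is an interior vertex of the antenna of $z$ and $v\notin T_z$. Every vertex of $S(x)$ is at distance at least $(\ell-L)/2$ from all other junctions. By (4), this gives $d(z,v)>d(z,e_z(x))>d(z,u)$. So $z$ is a witness.

We may now assume that $u,v\in S(x)$. Let $z$ be one of the three local landmarks of the color of $x$. On $S(x)$, the minimum in (4) is attained only at $x$. A junction of another color is at most $L$ closer and has offset $2L$. Another junction of the same color is more than $L$ farther away. Passing to entry points changes these comparisons by at most $4<L$.

Shortest paths from an entry point of $x$ to $S(x)$ stay in $S'(x)$. Thus, for pairs in $S(x)$, the three landmarks act as sources at the entry points in the graph induced by $S'(x)$.

The source at $x$ witnesses all edges other than a rung, and all pairs whose distances $t,t'$ from $x$ differ by at least two. Assume from now on that it does not witness $\{u,v\}$.

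Suppose that $u$ lies on a ray or spoke carrying another entry point. Then $v$ lies elsewhere, and $|t-t'|\le1$. Their distances from that entry point are $|t-2|$ and $t'+2$, which differ by at least two.

This settles all junctions other than caps, since of any two rays one carries such an entry point. For a cap, it settles all pairs with a vertex on the spoke.

**Step 4: switches.** Let $\Omega$ consist of the cap and arms of a switch, together with the first $U$ vertices of each of its legs and monitors. The remaining pairs lie in such a set. Fix one of its two monitors, coming from copy $r$.

We claim that every shortest path from $q_r$ to a vertex of $\Omega$ last enters $\Omega$ along this monitor.

Since $q$ reaches every top, there is a walk of $P$ legs, some rungs and this monitor from $q$ to the port $a$. It has excess $P+1$. Continuing along the arms reaches the cap with excess $2P+1$ and the port $b$ with excess $3P+1$.

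Walks through an apex have weight at least $2W$ and are too long. Reaching the cap by its spoke has excess at least $3P>2P+1$. By (E1) and (E2), reaching a port by a leg or by the other monitor has excess at least $4P$. Even one unit before the port, this leaves $4P-1$, whereas the first walk reaches all of $\Omega$ with at most $3P+2$. The comparison in Appendix C now proves the claim.

Hence $q_r$ acts on $\Omega$ as a source at the outer end of this monitor. It witnesses every remaining pair that contains an interior vertex of the monitor. Applying this to both monitors leaves only the pairs
$$\{a_t,b_{t'}\},\qquad t,t'>-PU,\quad|t-t'|\le1 .$$
For these pairs, the two sources act as sources at $a_{-2}$ and $a_2$. Use $a_{-2}$ if $t<0$, and $a_2$ otherwise.

The distance to $a_t$ is $\big||t|-2\big|$. Consider a path to $b_{t'}$ through the cap. If $t\le-2$ and it avoids the rung, it passes through $a_t$ and continues for at least two more edges. If $t\ge-1$, it has length at least $2PU-4$. A path through the rung has length at least $3+|t'|$, and
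$$3+|t'|\ge\big||t|-2\big|+2\qquad\text{unless } t=t'=0 .$$
So every pair except $\{a,b\}$ has a distance gap of at least two.

Finally, $a$ is at distance $2$. If the rung is absent, $b$ is at distance more than $3$. If it is present, $b$ is at distance $3$ and its other neighbors are at distance $4$, so $a$ is its only parent. Thus $\{a,b\}$ also has a witness. ∎

## References

[1] F. Ji, W. Tang, W. P. Tay, and E. K. P. Chong, "Network topology inference using information cascades with limited statistical knowledge," arXiv:1706.09192.

[2] M. Gomez-Rodriguez, J. Leskovec, and A. Krause, "Inferring networks of diffusion and influence," in *Proc. KDD*, 2010.

[3] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi, "Trace complexity of network inference," in *Proc. KDD*, 2013.

[4] P. J. Slater, "Leaves of trees," *Congr. Numer.*, vol. 14, 1975.

[5] F. Harary and R. A. Melter, "On the metric dimension of a graph," *Ars Combin.*, vol. 2, 1976.

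[6] S. Khuller, B. Raghavachari, and A. Rosenfeld, "Landmarks in graphs," *Discrete Appl. Math.*, vol. 70, 1996.

[7] Z. Beerliova, F. Eberhard, T. Erlebach, A. Hall, M. Hoffmann, M. Mihalák, and L. S. Ram, "Network discovery and verification," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 12, 2006.

[8] T. Erlebach, A. Hall, M. Hoffmann, and M. Mihalák, "Network discovery and verification with distance queries," in *Proc. CIAC*, 2006.

[9] S. Sen and V. N. Muralidhara, "The covert set-cover problem with application to network discovery," in *Proc. WALCOM*, 2010; arXiv:1202.1090.

[10] S. Kannan, C. Mathieu, and H. Zhou, "Graph reconstruction and verification," *ACM Trans. Algorithms*, vol. 14, 2018.

[11] A. Buraczewski and P. Gawrychowski, "Better bounds for graph reconstruction," arXiv:2611.12619.

[12] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, 2005.

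[13] N. Sarnak and R. E. Tarjan, "Planar point location using persistent search trees," *Commun. ACM*, vol. 29, 1986.

[14] A. Z. Broder, A. M. Frieze, and E. Upfal, "Existence and construction of edge-disjoint paths on expander graphs," *SIAM J. Comput.*, vol. 23, 1994.

[15] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inform. Comput.*, vol. 115, 1994.

[16] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, vol. 43, 2006.

[17] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016, ch. 5.
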